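# On the Convergence of Sigmoidal Networks: An Exact Cost-Independent Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a linear neural network converges for every proper real analytic cost and from every initialization. This paper determines when the same is true for a network with one sigmoidal layer. For tanh, at any widths and with any number of outputs, it is true if and only if the inputs are linearly independent and the inverse of their Gram matrix is diagonally dominant. Under this condition, a single hidden layer as wide as the output reaches a critical point of the original cost from almost every initialization. For activations whose derivative decays like $|z|^{1-p}$, diagonal dominance is replaced by accretivity on $\ell^p$. For $n$ Gaussian inputs in dimension $d$, the criterion has a sharp threshold at $d\sim\kappa_p^2n^{2-2/p}$, which is $2n^2/\pi$ for tanh. Below it, tanh networks of width up to nearly $\sqrt d$ stall at positive square loss for open sets of labels and initializations.

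## 1 Introduction

Training a neural network means minimizing a cost through a parameterization with unbounded level sets. Even when the cost is strongly convex in the outputs, the weights may diverge while the loss stalls. Linear networks are an exception. Building on Bah et al. (2022), de Oliveira, Jatkar and Sontag (2025) showed that their gradient flow converges for every proper real analytic cost. With one hidden layer, almost every solution reaches a critical point of that cost. They asked how much of this survives with sigmoidal activations, and found an invariant for one neuron and one input.

For linearly independent inputs, the finite critical points of sigmoidal networks have long been known to be benign under rank conditions (Gori and Tesi, 1992; Nguyen and Hein, 2017). The difficulty lies at infinity. Every solution either converges or diverges in norm, and divergence does occur (Kranz et al., 2025; Lau, 2026). Josz and Li (2023) prove boundedness for sigmoidal chains of width one with one sample. Global convergence is known for very wide networks (Du et al., 2019) and for special initializations (Chatterjee, 2022). For ReLU networks it is also known for orthogonal inputs and small initialization (Boursier et al., 2022), and with high probability when $d\gtrsim n^2$ (Dana et al., 2025). These global guarantees concern the square loss, and none is a necessary and sufficient condition.

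We show that cost-independent convergence is decided by one number: a matrix measure of the inverse Gram matrix, in an $\ell^p$ norm selected by the tail of the activation. Linear networks are the case $p=2$, where the condition always holds. The quartic invariant of de Oliveira et al. reflects the case $p=4$, and tanh is the case $p=\infty$. For nonorthogonal inputs their invariant becomes a nonintegrable constraint on the velocity. We show that, under the criterion, it still integrates to an inequality along any solution that escapes to infinity.

Section 2 gives the criterion and the convergence theorems. Section 3 proves that the criterion is sharp and evaluates it on random data. Section 4 lists what remains open. Short explanations follow the statements, and full proofs are in the Appendix.

## 2 Overparameterization and sigmoidal networks

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ collect the inputs. A cost $f:\mathbb W\to\mathbb R$ on an open set $\mathbb W\subseteq\mathbb R^{m\times n}$ is *admissible* if it is real analytic, proper and bounded below. For $N\ge2$ and $\theta=(W_1,\dots,W_N)$, with $W_1\in\mathbb R^{k\times d}$ and arbitrary further widths, define
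$$
Y(\theta)=W_N\cdots W_2\,\sigma(W_1X),\qquad g=f\circ Y,\qquad \dot\theta=-\nabla g(\theta).\tag{1}
$$
First-layer biases can be included by appending a constant coordinate to the inputs.

The activation $\sigma$ acts entrywise. We assume that it is odd and real analytic with $\sigma'>0$, and definable in an o-minimal structure containing the restricted analytic functions. All examples below are definable in this sense (van den Dries and Miller, 1996; Speissegger, 1999).

**Definition 1.** The network is *inherently convergent* on $X$ if, for every admissible cost and every initialization with $Y(\theta)\in\mathbb W$, the solution of (1) converges to a critical point of $g$.

Unless stated otherwise, the inputs are linearly independent. Put
$$
P=(X^\top X)^{-1},\qquad h=\sigma/\sigma',\qquad \Phi(z)=\int_0^zh.
$$
Let $z_j\in\mathbb R^n$ be the $j$-th row of $Z=W_1X$, and let $a_j$ be the $j$-th column of $W_2$.

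**Proposition 2.** *For every cost, every solution of (1) satisfies*
$$
\frac12\frac{d}{dt}\|a_j\|^2=\langle h(z_j),P\dot z_j\rangle,\qquad j=1,\dots,k.\tag{2}
$$

If $P=I$, then (2) says that $\|a_j\|^2-2\sum_i\Phi(z_{ji})$ is constant. For one input and $\sigma(z)=z/\sqrt{1+z^2}$, this is the invariant of de Oliveira et al. (2025). If $P$ is not diagonal and $h$ is not linear, the form $\langle h(z),P\,dz\rangle$ is not closed. What matters then is its sign along rays.

**Definition 3.** The *saturation index* of $\sigma$ is $p=1+\lim_{z\to\infty}zh'(z)/h(z)$. The limit exists by definability, and we assume $p\in[2,\infty]$. With $J_p(\zeta)_i=|\zeta_i|^{p-2}\zeta_i$, set
$$
\mu_p=\min_{\|\zeta\|_p=1}\langle J_p(\zeta),P\zeta\rangle\quad(p<\infty),\qquad
\mu_\infty=\min_i\Big(P_{ii}-\sum_{l\ne i}|P_{il}|\Big).
$$

Thus $-\mu_p$ is the $\ell^p$ matrix measure of $-P$ (Söderlind, 2006). Some examples follow.

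| Activation | Index $p$ |
|---|---|
| $z$, and $\tanh z+\alpha z$ with $\alpha>0$ | $2$ |
| $\arctan z$ | $3$ |
| $z/\sqrt{1+z^2}$ | $4$ |
| $\tanh z$, $\operatorname{erf}z$ | $\infty$ |

**Theorem 4.** *If $\mu_p>0$, then the network is inherently convergent on $X$, for all depths, widths and numbers of outputs.*

The proof compares two growth rates along a divergent solution. With $\rho=\max|z_{ji}|$, identity (2) forces $\|W_2\|^2\gtrsim\Phi(\rho)$. Boundedness of the output forces $\|W_2\|^3\lesssim\Phi(\rho)$.

This argument uses the non-oscillation theorem of a recent preprint, [NO], stated in Appendix A.1. Appendix A.8 gives a second proof, independent of [NO], for one hidden layer, one output and $p>2$.

Since $\mu_2=\lambda_{\min}(P)>0$, Theorem 4 includes the linear case. It also shows that adding any positive linear term to tanh, a practice suggested by LeCun et al. (1998), gives convergence on all linearly independent inputs.

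**Theorem 5.** *Let $N=2$ and $k\ge\min(m,n)$, and let the network be inherently convergent on linearly independent inputs. For every admissible cost and almost every initialization, the solution converges to a point with $\nabla f(Y)=0$.*

The reason is that all other critical points are strict saddles, as in the linear case. In particular, if $\mu_p>0$ and $f$ is convex, a scalar-output network with one hidden layer of any width converges to a global minimizer from almost every initialization. No restriction on the scale of the initialization is needed.

## 3 Analysis of the saturating case

### 3.1 Exact characterization of convergence

For tanh we can treat dependent inputs and the boundary case $\mu_\infty=0$ as well.

**Theorem 6.** *Let $\sigma=\tanh$, and fix any depth, widths and number of outputs. Let the inputs be nonzero and pairwise distinct up to sign, but not necessarily independent. The network is inherently convergent on $X$ if and only if the inputs are linearly independent and*
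$$
P_{ii}\ge\sum_{l\ne i}|P_{il}|\qquad\text{for every }i.\tag{3}
$$
*When the condition fails, some solution diverges for a square loss.*

The projection of $x_i$ onto the span of the other inputs is $-\sum_{l\ne i}(P_{il}/P_{ii})x_l$. So (3) says that these coefficients have $\ell^1$ norm at most one. Closely related conditions govern sparse recovery (Tropp, 2004) and the event that every sample is a support vector (Hsu et al., 2021).

Support vectors also explain necessity. Samples that push a neuron toward saturation move its weights in a maximum-margin direction. A sample that pushes back may lie beyond the margin. It then saturates faster than the others and loses its influence. For wider networks, we use one extra sample per neuron to hold the output weights in place.

**Definition 7.** The inputs contain a *trap of width $k$* if, after changing signs and reordering, their indices split as $S\sqcup\{*\}\sqcup T$ as follows. Either $T=\emptyset$ and $k=1$, or $T=\{1,\dots,k\}$ and the inputs are independent. Moreover, there are vectors
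$$
v_j=\sum_{i\in S}\alpha_{ji}x_i-\gamma_jx_j,\qquad \alpha_{ji},\gamma_j\ge0,\qquad j=1,\dots,k,
$$
with the last term absent if $T=\emptyset$, such that:

- $v_j\cdot x_i\ge\frac12$ for $i\in S$, with equality when $\alpha_{ji}>0$;
- $v_j\cdot x_*>\frac12$;
- $v_j\cdot x_j=0$ for $j\in T$, and $v_j\cdot x_l>0$ for $l\in T\setminus\{j\}$.

**Proposition 8.** *Let $\sigma=\tanh$, $N=2$ and $m=1$, and suppose the inputs contain a trap of width $k$. For every $y^\star$ in a nonempty open set of labels, the cost $\frac12\|y-y^\star\|^2$ has a nonempty open set of initializations from which the loss tends to a positive limit and the rows of $W_1$ satisfy $w_j(t)/\log t\to v_j\ne0$.*

The proof builds a Lyapunov function in the frame that moves as $v_j\log t$. That frame comes from the analysis of logistic regression by Soudry et al. (2018).

For independent inputs, one neuron can fit any labels, so the limit is suboptimal. Whenever the condition of Theorem 6 fails, a trap of width one exists. Width $n-2$ is also possible. With orthonormal $u_0,\dots,u_{k+1}$, take $u_0$ as the only input in $S$, and put
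$$
x_*=2u_0+u_{k+1},\qquad x_j=u_0+u_j,\qquad v_j=u_0-\tfrac12x_j.
$$

For polynomial tails, Theorem 4 is sharp up to the case $\mu_p=0$.

**Proposition 9.** *Suppose that $\sigma'(z)=cz^{1-p}(1+O(z^{-2}))$ as $z\to\infty$, with $2<p<\infty$, and that $\mu_p<0$. Then, for every architecture (1), some solution diverges for a strongly convex quadratic cost.*

This covers $\arctan z$ and $z/\sqrt{1+z^2}$. The proof chooses the cost so that a cone at infinity traps the weights. In this construction the cost itself still tends to its minimum.

### 3.2 A sharp threshold for random inputs

Let $p'=p/(p-1)$, and let $m_{p'}$ be the $L^{p'}$ norm of a standard Gaussian variable. Define
$$
\kappa_p=p^{-1/p}(p')^{-1/p'}m_{p'},\qquad \kappa_\infty=\sqrt{2/\pi},\qquad d_p(n)=\kappa_p^2\,n^{2-2/p}.
$$

**Theorem 10.** *Let the inputs be independent standard Gaussian vectors, with $n\to\infty$ and $d/n\to\infty$. Fix $p\in(2,\infty]$ and $\varepsilon>0$. With probability tending to one:*

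1. *$d\,\mu_p=1-(1+o(1))\sqrt{d_p(n)/d}$. Hence $\mu_p>0$ if $d\ge(1+\varepsilon)d_p(n)$, and $\mu_p<0$ if $d\le(1-\varepsilon)d_p(n)$.*
2. *If $n^{1+\varepsilon}\le d\le(1-\varepsilon)2n^2/\pi$ and $k=k(n)\le d^{1/2-\varepsilon}$, the inputs contain a trap of width $k$.*

The first part holds because the worst direction for $P$ is one large coordinate plus a vector spread over the others. The second follows by perturbing a maximum-margin vector.

Consider a scalar-output tanh network with one hidden layer of width at most $n^{1-\delta}$, for a fixed $\delta>0$. Above the threshold $d\sim2n^2/\pi$, it fits every label vector from almost every initialization. At any fixed fraction of the threshold, it does not. For $z/\sqrt{1+z^2}$, inherent convergence begins much earlier, at $d\approx0.246\,n^{3/2}$.

## 4 Conclusion

The cost-independent convergence of linear networks is the case $p=2$ of a criterion that also covers saturating activations. Faster saturation requires weaker correlations among the inputs. For tanh, the exact requirement is diagonal dominance of the inverse Gram matrix.

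We have not treated two or more nonlinear layers, or the boundary $\mu_p=0$ for finite $p$. The traps have positive probability under any Gaussian initialization, but we have not estimated that probability. We also do not know whether sufficiently large width confines failure to a null set when (3) does not hold.

## Appendix A. Proofs

### A.1 Preliminaries and proof of Proposition 2

Positive constants $c,C$ may change from line to line, and $\odot$ denotes the entrywise product. The components of the rows of $W_1$ orthogonal to the inputs are constant and do not affect $Y$. We take them to be zero, so that $\|w_j\|^2=z_j^\top Pz_j$.

We use three results from the literature.

- **(F1)** A solution of a real analytic gradient flow that has an accumulation point in the domain converges to that point (Łojasiewicz; see Absil et al., 2005).
- **(F2)** For a $C^2$ function, the initial points whose gradient flow converges to a critical point with a negative Hessian eigenvalue form a null set (Bah et al., 2022, Theorem 28).
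- **(F3)** Let $g$ be $C^1$ on an open set $U$ and definable in an o-minimal structure. For every gradient trajectory $\theta$ in $U$, bounded or not, and every definable $A\subseteq U$, the set $\theta^{-1}(A)$ is a finite union of points and intervals [NO].

Fact (F3) is used only in A.2 and in the sufficiency part of A.4.

Along a solution, $Y$ stays in a compact sublevel set of $f$. Also $\|\theta(t)-\theta(0)\|^2\le t\,(g(\theta(0))-\inf f)$ by Cauchy–Schwarz. So solutions exist for all time, and by (F1) each one either converges or satisfies $\|\theta\|\to\infty$.

Cover the sublevel set by finitely many open cubes whose closures lie in $\mathbb W$. Then $g$ is definable on the preimage $U$ of their union.

Write $\Sigma=\sigma(Z)$, $\mathbf A=W_N\cdots W_2$, $G=\nabla f(Y)$ and $D=-\mathbf A^\top G$. The chain rule gives
$$
\dot ZP=D\odot\sigma'(Z),\qquad W_2^\top\dot W_2=D\Sigma^\top.\tag{4}
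$$
The $j$-th diagonal entry of the second identity reads $a_j\cdot\dot a_j=\sum_iD_{ji}\sigma(z_{ji})$. Substituting the first identity gives (2). ∎

### A.2 Proof of Theorem 4

We first relate $\mu_p$ to the right side of (2), and then bound the linear layers.

**Lemma 11.** *Let $\mu_p>0$. Suppose that $\rho=\|z\|_\infty\to\infty$, $z/\rho\to\zeta$ and $u\to\zeta$ in $\mathbb R^n$. Then eventually $\langle h(z),Pu\rangle\ge c\,h(\rho)$.*

*Proof.* Since $zh'/h\to p-1\ge1$, the function $h$ eventually increases to infinity.

For $p<\infty$, integrating this relation gives $h(z)/h(\rho)\to J_p(\zeta)$, and $\langle J_p(\zeta),P\zeta\rangle\ge\mu_p$.

For $p=\infty$, it gives $h(z_i)/h(\rho)\to0$ whenever $|\zeta_i|<1$. If $|\zeta_i|=1$, then $\zeta_i(P\zeta)_i\ge\mu_\infty$, so eventually $h(z_i)(Pu)_i\ge\frac12\mu_\infty|h(z_i)|$. One of these indices has $|z_i|=\rho$. ∎

By (F3), every definable function of $\theta$ eventually has constant sign along a solution and has a limit in $[-\infty,\infty]$. This also applies to time derivatives and their ratios, since $\dot\theta$ is a definable function of $\theta$. Hence definable $C^1$ functions $\phi,\psi$ are eventually monotone along the solution, and l'Hôpital's rule gives
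$$
|\psi|\to\infty\quad\Longrightarrow\quad\lim\dot\phi/\dot\psi=\lim\phi/\psi.\tag{5}
$$
Put $r=\|W_2\|_F$ and $\rho=\max|z_{ji}|$. Eventually one fixed entry attains this maximum.

**Lemma 12.** *If the solution does not converge, then $\rho\to\infty$ and eventually $r^3\le C\Phi(\rho)$.*

*Proof.* As for linear networks, $\dot W_iW_i^\top=W_{i+1}^\top\dot W_{i+1}$ for $2\le i<N$. Thus $W_iW_i^\top-W_{i+1}^\top W_{i+1}$ is constant, and so is $\|W_i\|_F^2-r^2$ for each $i\ge2$. If $r$ is bounded, then $\rho\to\infty$ and the claim follows.

Suppose $r\to\infty$. Then $W_i/r\to V_i$ for $i\ge2$, with $V_iV_i^\top=V_{i+1}^\top V_{i+1}$. By (5), $\dot W_2/\dot r\to V_2$. Set $B=V_2^\top V_2\ne0$ and $\mathbf V=V_N\cdots V_2$. The balance relations give $\mathbf V^\top\mathbf V=B^{N-1}$, so $\|B\mathbf V^\top\|_F^2=\operatorname{tr}B^{N+1}>0$.

By (4), $W_2^\top\dot W_2\mathbf A^\top=DY^\top$. The left side is $r^N\dot r\,(B\mathbf V^\top+o(1))$, and $Y$ is bounded. Therefore
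$$
c\,r^N\dot r\le\|D\|\le C\|\dot Z\|\max_{|z|\le\rho}\frac1{\sigma'(z)}.
$$
If $\rho$ were bounded, the entries of $Z$ would be bounded and eventually monotone. The right side would then be integrable, contradicting $r\to\infty$.

So $\rho\to\infty$, and (5) gives $\|\dot Z\|\le C\dot\rho$. The right side is at most $Ch(\rho)\dot\rho$. Integration yields $r^{N+1}\le C\Phi(\rho)$. ∎

To prove the theorem, suppose that a solution does not converge. Let $z_j$ be the row that eventually attains $\rho$. By (5), $z_j/\rho$ and $\dot z_j/\dot\rho$ have the same limit $\zeta$. Identity (2) and Lemma 11 give $\frac{d}{dt}\|a_j\|^2\ge c\,h(\rho)\dot\rho$. Hence $r^2\ge c\,\Phi(\rho)\to\infty$, which contradicts Lemma 12. ∎

### A.3 Proof of Theorem 5

We adapt the saddle argument of de Oliveira et al. (2025). Consider a critical point of $g$ with $G\ne0$. By (4) and $\nabla_{W_2}g=0$, we have $W_2^\top G=0$ and $G\Sigma^\top=0$. So $\operatorname{rank}W_2<m$ and $\operatorname{rank}\Sigma<n$. Since $k\ge\min(m,n)$, some unit vector $\gamma$ satisfies $W_2\gamma=0$ or $\gamma^\top\Sigma=0$.

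The pair $(W_2,\Sigma)$ is a local coordinate system. Choose $\psi,\phi$ with $\psi^\top G\phi\ne0$, and consider
$$
(s,t)\mapsto f\big((W_2+s\psi\gamma^\top)(\Sigma+t\gamma\phi^\top)\big).
$$
Its Hessian at the origin has a zero diagonal entry and off-diagonal entry $\psi^\top G\phi$, so it is indefinite. Every solution converges by hypothesis, and (F2) completes the proof. ∎

### A.4 Proof of Theorem 6

**Sufficiency.** By (3), we can write $P=\sum_bc_b\,bb^\top$ with $c_b>0$, where each $b$ has the form $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_l$. These vectors span $\mathbb R^n$ because $P$ is invertible.

Suppose a solution does not converge, and take $z=z_j$, $\rho$ and $\zeta$ as at the end of A.2. Then
$$
\langle h(z),P\dot z\rangle=\sum_bc_bE_b,\qquad E_b=\langle b,h(z)\rangle\langle b,\dot z\rangle.
$$
Since $h(z)=\frac12\sinh2z$ is odd and increasing, $\langle b,h(z)\rangle$ has the sign of $\langle b,z\rangle$. Call $b$ *active* if $\langle b,z\rangle$ is unbounded. For active $b$, eventually $E_b\ge0$.

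Consider the two index sets
$$
I_1=\{i:\rho-|z_i|\text{ is bounded}\},\qquad I_2=\{i:|\zeta_i|=1\}.
$$
For either set $I$, we have $|z_i|-|z_l|\to\infty$ when $i\in I$ and $l\notin I$. Some $b$ is not orthogonal to the vector that equals $\operatorname{sign}z_i$ on $I$ and zero elsewhere. Either exactly one index of this $b$ lies in $I$, or two do and their contributions have the same sign. So $b$ is active, and $|\langle b,h(z)\rangle|\ge\frac12\min_{i\in I}|h(z_i)|$.

For $I_1$ this gives $b_1$ with $E_{b_1}\ge c\,h(\rho)|\langle b_1,\dot z\rangle|$. By (5), every inactive $b$ then satisfies $E_b=o(E_{b_1})$.

For $I_2$ it gives $b_2$ with $\langle b_2,\zeta\rangle\ne0$, so $E_{b_2}\ge e^{(2-o(1))\rho}\dot\rho$.

By (2), eventually $\frac d{dt}\|a_j\|^2\ge e^{3\rho/2}\dot\rho$. Thus $r^3\ge c\,e^{9\rho/4}$. Lemma 12 gives $r^3\le Ce^{2\rho}$, a contradiction.

**Necessity.** We first find a trap of width one.

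Suppose the inputs are independent and row $*$ violates (3). Let $S$ contain all other indices, and let $\sum_{i\in S}\beta_ix_i$ be the projection of $x_*$ onto their span. Then $\|\beta\|_1>1$, and after sign changes $\beta\ge0$. Let $v$ have minimal norm subject to $v\cdot x_i\ge\frac12$ on $S$. The optimality conditions give the form required in Definition 7, and
$$
v\cdot x_*=\sum_{i\in S}\beta_i\,v\cdot x_i\ge\tfrac12\|\beta\|_1>\tfrac12.\tag{6}
$$

Now suppose the inputs are dependent. For each sign vector $s$ for which the constraints $s_i\,v\cdot x_i\ge\frac12$, $i=1,\dots,n$, are feasible, let $v^s$ be the solution of minimal norm. If one constraint is inactive at some $v^s$, we have a trap.

Otherwise $X^\top v^s=s/2$ for every feasible $s$. No two inputs are then parallel, since they are distinct up to sign. Crossing the hyperplane $x_i^\perp$ at a generic point therefore gives two feasible sign vectors that differ only at $i$. So $\mathbf e_i$ lies in the range of $X^\top$ for every $i$, contradicting dependence.

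Proposition 8 now gives a divergent solution for one neuron.

**Other architectures.** Keep one neuron in each layer and set all other weights to zero. Add half the squared norm of the other output rows to the cost. Give the $N-1$ remaining linear weights the common value $b/\sqrt{N-1}$.

This subspace is invariant. On it, (1) is the gradient flow in $(b,w)$ for one neuron with output weight $a=(b/\sqrt{N-1})^{N-1}$. The proofs in A.5 and A.6 keep $a$ in a compact subset of $(0,\infty)$, where $|\partial_ag|\le C|\partial_bg|$. They use no other property of this coordinate, so they apply with $b$ as the parameter. ∎

### A.5 Proof of Proposition 8

Changing the sign of an input only changes the sign of its output, so we use the signs of Definition 7. Put $S_*=S\cup\{*\}$ and $\tau=1-\tanh$.

Take labels $y^\star=\hat y+q$ of the following form:

- $\hat y_i=\bar y$ on $S_*$ and $\hat y_l=\bar y-2b_l$ on $T$, with $b_l>0$ and $\bar y>\sum_lb_l$;
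- $q$ is supported on $S_*$, is positive on $S$, and has zero sum.

These labels form a nonempty open set. With $e=y-\hat y$,
$$
\mathcal E:=g-\tfrac12\|q\|^2=\tfrac12\|e\|^2+\mathcal E_1,\qquad
\mathcal E_1=\sum_j\sum_{i\in S_*}a_jq_i\,\tau(z_{ji}).
$$
Let $v$ be the parameter vector with first-layer rows $v_j$ and zero output weights. Start the flow at a large time $t_0$, and define
$$
\eta=\theta-v\log t,\qquad \mathcal W=t\,\mathcal E+\langle v,\eta\rangle.
$$
We work on an interval $[t_0,t_1)$ on which
$$
\|\eta\|\le(\log t)^{2/3},\qquad\|e\|\le\varepsilon_0,\tag{7}
$$
with $\varepsilon_0$ small. All constants are independent of $t_0$ and $t_1$.

**Step 1: consequences of (7).** We have $z_{ji}=(v_j\cdot x_i)\log t+\eta_j\cdot x_i$, where $\eta_j=w_j-v_j\log t$. For some $\delta\in(0,\frac12)$ this gives:

- $\tau(z_{ji})\le t^{-1+o(1)}$ on $S_*$, and $\tau(z_{ji})\le t^{-1-\delta}$ if $v_j\cdot x_i>\frac12$;
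- $\tau(z_{jl})\le t^{-\delta}$ for $l\in T\setminus\{j\}$;
- $\sigma'(z_{ll})\ge t^{-o(1)}$ for $l\in T$.

With $e_0=\sum_ja_j-\bar y$, it follows that
$$
e_i=e_0+O(t^{-1+o(1)})\quad(i\in S_*),\qquad
e_l=e_0+2b_l-a_l\tau(z_{ll})+o(1)\quad(l\in T).
$$
Hence $|e_0|\le2\varepsilon_0$ and $a_l\tau(z_{ll})\ge b_l$. Since $0<\tau<2$, we obtain $b_l/2\le a_l\le2\bar y$, and then $z_{ll}\le C$. If $T=\emptyset$, then $\bar y/2\le a_1\le2\bar y$ directly.

**Step 2: a lower bound.** Expanding $\langle v,\eta\rangle$ gives
$$
\mathcal W=\tfrac t2\|e\|^2+\sum_j\Big[\sum_{i\in S}\big(ta_jq_i\tau(z_{ji})+\alpha_{ji}\,\eta_j\cdot x_i\big)+ta_jq_*\tau(z_{j*})-\gamma_jz_{jj}\Big].
$$
If $\alpha_{ji}>0$, then $t\tau(z_{ji})\ge e^{-2\eta_j\cdot x_i}$, so that summand is bounded below. If $\alpha_{ji}=0$, it is positive. The last two terms are bounded below by Step 1. Thus
$$
\mathcal W\ge\tfrac t2\|e\|^2-C.\tag{8}
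$$

**Step 3: dissipation.** Since $\dot\eta=-\nabla g-v/t$, a direct computation gives
$$
\dot{\mathcal W}=-t\|\dot\eta\|^2+\mathcal E+\partial_v\mathcal E.
$$
The identity $\tau+\frac12\tau'=\frac12\tau^2$ and Step 1 give $\mathcal E_1+\partial_v\mathcal E_1=O(t^{-1-\delta})$. Also $\|\partial_ve\|\le Ct^{-\delta}$, because $v_l\cdot x_l=0$ on $T$.

It remains to bound $e$. For $l\in T$, we have $\nabla_{w_l}g=a_lX(\sigma'(z_l)\odot(e-q))$. Independence of the inputs gives $|e_l|\le t^{o(1)}\|\nabla g\|$. Since $q$ has zero sum,
$$
\partial_{a_1}g=|S_*|\,e_0+O\big(\|e_T\|+t^{-1+o(1)}\big).
$$
Therefore $\|e\|\le t^{o(1)}(\|\dot\eta\|+1/t)$. Young's inequality now gives
$$
\dot{\mathcal W}\le-\tfrac t2\|\dot\eta\|^2+t^{-1-\delta/2}.\tag{9}
$$

**Step 4: initialization.** If $T=\emptyset$, take $a_1=\bar y$ and $\eta_1=0$ at time $t_0$. Otherwise fix $a_j>b_j$ with sum $\bar y$, put $\eta_j\cdot x_i=0$ for $i\ne j$, and choose $z_{jj}$ so that $e_j=0$. This requires $\tau(z_{jj})=2b_j/a_j+o(1)$, so $z_{jj}$ stays bounded as $t_0\to\infty$.

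In both cases $\|\eta\|<C$, $\mathcal W<C$ and $\|e\|<\varepsilon_0$ at time $t_0$. These inequalities hold on an open set of initializations.

For each of them, (8) and (9) give $t\|e\|^2\le C$ and $\int t\|\dot\eta\|^2dt\le C$ as long as (7) holds. Cauchy–Schwarz then gives $\|\eta\|\le C+C\sqrt{\log t}$. For large $t_0$, these bounds strictly improve (7), so (7) holds forever. Hence $w_j/\log t\to v_j$ and $y\to\hat y$, and the loss tends to $\frac12\|q\|^2>0$. ∎

### A.6 Proof of Proposition 9

By the reduction in A.4, it suffices to treat one neuron $(a,w)$. Rescaling the argument of the cost, we may assume $\sigma(\infty)=1$. Put $\nu=p-2$ and $\tau=1-\sigma$. For some $\kappa>0$,
$$
\tau(z)=\kappa z^{-\nu}+O(z^{-\nu-2}),\qquad z\tau'(z)=-\nu\tau(z)+O(z^{-\nu-2}).
$$
After a perturbation and sign changes, some $\zeta$ with positive entries satisfies $\langle J_p(\zeta),P\zeta\rangle<0$. It is not parallel to $\mathbf 1=(1,\dots,1)$, since $P$ is positive definite.

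**Step 1: the cost.** Powers of vectors are entrywise. For positive $u$, let $L(u)=\|P^{1/2}u^{-1/\nu}\|$, and put $u_0=\zeta^{-\nu}$.

The function $s\mapsto L(u_0-s\mathbf 1)^2$ has derivative $\frac2\nu\langle J_p(\zeta),P\zeta\rangle<0$ at zero. It tends to infinity as $s\uparrow\min_iu_{0,i}$. So there are $0<s_*<s_1<\min_iu_{0,i}$ such that its value at $s_*$ is smaller than its values at $0$ and $s_1$. Put $u_*=u_0-s_*\mathbf 1$.

Write every vector as $u=\lambda(u)u_0+\ell(u)\mathbf 1+\pi(u)$, with $\pi(u)\perp u_0,\mathbf 1$. Define
$$
B(u)=\lambda(u)^2+M\|\pi(u)\|^2,\qquad F=BL^{2\nu},\qquad f(y)=B(y)+(\ell(y)-1)^2.
$$
The cost $f$ is a strongly convex quadratic, and $F$ is homogeneous of degree zero.

Let $\Gamma$ consist of the positive multiples of the vectors $u_0-s\mathbf 1+\pi$, with $0\le s\le s_1$, $\pi\perp u_0,\mathbf 1$ and $\|\pi\|\le\delta$. Choose $\delta$ small and then $M$ large. Then $\Gamma$ lies in the positive orthant, and we can fix $C_0$ with
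$$
\kappa^2F(u_*)<C_0<\kappa^2\min_{\partial\Gamma\setminus\{0\}}F.
$$

**Step 2: a region at infinity.** Put $z=X^\top w$, $\varrho=\|w\|$ and $e=a(1-\ell(\tau(z)))-1$. Then $g=a^2B(\tau(z))+e^2$. For large $\varrho_0$, consider the closed region
$$
\mathcal R=\{z>0,\ z^{-\nu}\in\Gamma,\ \varrho\ge\varrho_0,\ g\varrho^{2\nu}\le C_0\}.
$$
In $\mathcal R$ we have $z_i\asymp\varrho$, $e=O(\varrho^{-\nu})$ and $a=1+O(\varrho^{-\nu})$. Moreover,
$$
g\varrho^{2\nu}\ge(1-o(1))\kappa^2F(z^{-\nu}).
$$
So $g\asymp\varrho^{-2\nu}$, and $z^{-\nu}\notin\partial\Gamma$.

**Step 3: a Lyapunov function.** Put $\chi=|\partial_ag|$ and $\beta=\min(1,\nu/2)$. Differentiating $g$ in $a$ gives $|e|\le C(\chi+\varrho^{-2\nu})$. Differentiating radially in $w$ gives
$$
\dot\varrho=\frac{2\nu g}{\varrho}(1+\Delta),\qquad|\Delta|\le C(\varrho^{-2}+|e|\varrho^\nu).
$$
Thus $\Delta$ is bounded, and $|\Delta|\le C(\varrho^{-2\beta}+\chi\varrho^\nu)$.

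Let $\mathcal V=\log(g\varrho^{2\nu})+\varrho^{-\beta}$. Using $\dot g\le-c\chi^2-\dot\varrho^2$ and then Young's inequality, we find in $\mathcal R$ that
$$
\dot{\mathcal V}\le-\frac{c\chi^2}g+\frac g{\varrho^2}\big(C|\Delta|-2\nu\beta\varrho^{-\beta}\big)
\le\frac g{\varrho^2}\big(C\varrho^{-2\beta}-2\nu\beta\varrho^{-\beta}\big)<0.
$$

Start with $z^{-\nu}$ parallel to $u_*$, with $e=0$, and with $\varrho$ very large. Then $\mathcal V<\log C_0$, so the solution never reaches $g\varrho^{2\nu}=C_0$. Also $g$ starts below its minimum on $\mathcal R\cap\{\varrho=\varrho_0\}$, so the solution never reaches $\varrho=\varrho_0$. It stays in the closed set $\mathcal R$, which contains no equilibrium. Hence it diverges. ∎

### A.7 Proof of Theorem 10

All estimates below hold with probability tending to one. We use the standard singular value and Gaussian concentration bounds (Vershynin, 2018).

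**Part 1.** Write $X^\top X/d=I+E$ and $\omega=n^{1/p'}/\sqrt d$. Then $\|E\|\le C\sqrt{n/d}=o(\omega)$, because $p'<2$. Also $dP=I-E+E'$ with $\|E'\|\le Cn/d$. The $\ell^p$ operator norm of $E'$ is at most $n^{1/2-1/p}\|E'\|=o(\omega)$, so $E'$ is negligible.

For each fixed $s$, we claim that
$$
\|(E\psi)_{I^c}\|_{p'}=(m_{p'}+o(1))\,\omega\,\|\psi\|_2,\tag{10}
$$
uniformly over index sets $I$ with $|I|\le s$ and vectors $\psi$ supported in $I$.

Given the inputs in $I$, the entries of $(E\psi)_{I^c}$ are independent centered Gaussians. Their standard deviation is $\|X\psi\|/d=(1+o(1))\|\psi\|_2/\sqrt d$. The $\ell^{p'}$ norm is $n^{1/p'-1/2}$-Lipschitz, so a relative deviation $\delta$ has probability at most $2e^{-c\delta^2n}$. A union bound over the sets $I$ and over $\delta$-nets of their unit spheres proves (10).

For $p=\infty$, take $s=1$. Every row of $dP$ then has diagonal entry $1+O(\sqrt{n/d})$ and off-diagonal $\ell^1$ norm $(\sqrt{2/\pi}+o(1))\omega$. This proves the claim for $p=\infty$.

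For $p<\infty$, we must show that
$$
\max_{\|\zeta\|_p=1}\langle J_p(\zeta),E\zeta\rangle=(\kappa_p+o(1))\omega.
$$
Split $\zeta=\zeta'+\zeta''$, where $\zeta'$ keeps the at most $\delta^{-p}$ entries of size greater than $\delta$. Then $\|J_p(\zeta'')\|_2\le\delta^{p/2-1}$ and $\|\zeta\|_2\le n^{1/2-1/p}$. Therefore
$$
|\langle J_p(\zeta''),E\zeta\rangle|\le C\delta^{p/2-1}\omega,\qquad
|\langle J_p(\zeta'),E\zeta'\rangle|\le C_\delta\|E\|=o(\omega).
$$
By (10), Hölder's inequality and $\|J_p(\zeta')\|_2\le\|\zeta'\|_p^{p-1}$,
$$
\langle J_p(\zeta'),E\zeta''\rangle\le(m_{p'}+o(1))\,\omega\,\|\zeta'\|_p^{p-1}\|\zeta''\|_p\le(\kappa_p+o(1))\omega.
$$
For the matching lower bound, take $\zeta'=(p')^{-1/p}\mathbf e_1$ and $\zeta''=p^{-1/p}u$. Here $u$ is the unit vector in $\ell^p$ dual to the off-diagonal part of the first row of $E$. Its entries are uniformly $o(1)$, so the same error bounds apply. Letting $\delta\to0$ proves Part 1.

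**Part 2.** Take $T=\{1,\dots,k\}$, $*=n$ and $S=\{k+1,\dots,n-1\}$. Since $k=o(n)$, the row estimate above applies to the inputs in $S\cup\{*\}$. It shows that the coefficients $\beta$ in (6) satisfy $\|\beta\|_1\ge1+c$.

Choose signs on $S$ and define $v$ as in A.4. Then $v\cdot x_*\ge\frac12+c$. Also $\|v\|^2\le n/d$, because $\lambda_{\min}(X^\top X)\ge d/2$.

The numbers $v\cdot x_l/\|v\|$, $l\in T$, are independent standard Gaussians. Change signs on $T$ to make them positive. They then all lie between $1/(k\log d)$ and $\log d$.

Let $v_j$ have minimal norm subject to $v_j\cdot x_i\ge\frac12$ on $S$ and $v_j\cdot x_j\le0$. The last constraint is active, since $v$ violates it. The optimality conditions give the form required in Definition 7.

Let $\tilde x_j$ be the component of $x_j$ orthogonal to the inputs in $S$, so that $\|\tilde x_j\|^2\ge d/2$. The vector $v-(v\cdot x_j)\tilde x_j/\|\tilde x_j\|^2$ is feasible for this problem. Since $v$ is the projection of the origin onto a convex set containing $v_j$,
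$$
\|v_j-v\|^2\le\|v_j\|^2-\|v\|^2\le2\|v\|^2(\log d)^2/d.
$$
It follows that $|(v_j-v)\cdot x_*|\le C\sqrt{n/d}\,\log d\to0$. So $v_j\cdot x_*>\frac12$.

Finally, $v_j$ depends only on $x_j$ and the inputs in $S\cup\{*\}$. A union bound gives $|(v_j-v)\cdot x_l|\le\|v_j-v\|\log d$ for all distinct $j,l\in T$. Thus
$$
v_j\cdot x_l\ge\|v\|\Big(\frac1{k\log d}-\frac{\sqrt2\,(\log d)^2}{\sqrt d}\Big)>0.\qquad∎
$$

### A.8 A second proof of Theorem 4 for one output

Let $N=2$, $m=1$ and $p>2$. This proof does not use (F3). Write $R=\|\theta\|$, and let $\partial_R$ and $\nabla^\perp$ denote the radial derivative and the component of the gradient orthogonal to $\theta$.

We show that a divergent solution must sometimes move almost radially, and that the network forbids such motion. The first lemma also follows from Do et al. (2026). We give a direct proof with a control function, in the spirit of Kurdyka et al. (2000).

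**Lemma 13.** *Along a divergent solution, $\liminf\|\nabla^\perp g\|/\|\nabla g\|=0$.*

*Proof.* Otherwise, for some $\varepsilon>0$, the solution eventually stays in the closed definable set
$$
\mathcal D=\{R\ge1,\ g\le g(\theta(0)),\ \|\nabla^\perp g\|\ge\varepsilon\|\nabla g\|\}.
$$
Consider $H=\Psi(R,g)$, where $\Psi(R,u)$ is definable and $C^1$ with $\partial_u\Psi>0$. Let $A\subseteq\mathcal D$ be a definable set on which one of the following holds:

- (a) $H=0$ and $\nabla g\ne0$;
- (b) $H$ is bounded and $R\|\nabla^\perp H\|\ge1$.

We claim that $|\partial_RH|=o(\|\nabla^\perp H\|)$ as $R\to\infty$ in $A$. If not, definable choice gives a curve $R\,\omega(R)$ in $A$, with $\|\omega\|=1$, along which the ratio stays bounded below. A bounded definable function of $R$ has derivative $o(1/R)$. The chain rule therefore gives
$$
\partial_RH=\tfrac d{dR}H(R\omega(R))-\langle\nabla^\perp H,R\omega'\rangle=o(\|\nabla^\perp H\|),
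$$
a contradiction.

The vector $\nabla^\perp H$ is a positive multiple of $\nabla^\perp g$. Hence, at points of $A$ with $R$ large,
$$
\dot H\le-\tfrac\varepsilon2\|\nabla^\perp H\|\,\|\nabla g\|<0.\tag{11}
$$

For each value $(R,u)$ of $(\|\theta\|,g)$ on $\mathcal D$, choose definably a point $R\,\omega(R,u)$ that minimizes $\|\nabla^\perp g\|$ on the corresponding compact slice of $\mathcal D$. By cell decomposition, finitely many definable $C^1$ graphs $u=\gamma(R)$ divide a half-plane $\{R>R_0\}$ into open bands. On each band, $\omega$ is either undefined or $C^1$, with each $\partial_u\omega_i$ of constant sign $s_i$.

Case (a), with $H=g-\gamma(R)$, shows that the solution meets each graph at most once at large times. So it eventually stays in one band.

On that band put $\Psi=\sum_is_i\omega_i$, which is bounded. Differentiating $g(R\omega(R,u))=u$ in $u$ gives $1\le R\|\nabla^\perp g\|\,\partial_u\Psi$ at the minimizer, and hence on the whole slice. So case (b) applies, and (11) gives $\dot H\le-\frac\varepsilon2\dot R/R$. This bounds $\log R$, a contradiction. ∎

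For any $G\in\mathbb R^n$, the vector $Dy(\theta)^\top G$ has components $\langle G,\sigma(z_j)\rangle$ and $X\xi_j$, where $\xi_j=a_j\,\sigma'(z_j)\odot G$.

**Lemma 14.** *On any set of parameters where $y$ is bounded, and for all $G\in\mathbb R^n$,*
$$
|\langle G,y\rangle|\le C(1+\rho)\|Dy^\top G\|.
$$

*Proof.* Since $p>2$, the function $z^{-1-\delta}h(z)$ is eventually increasing for some $\delta>0$. Integrating $(\log\sigma)'=1/h$ shows that $\sigma$ is bounded and that
$$
|\sigma(z_{ji})-s_{ji}|\le C(1+\rho)\sigma'(z_{ji}),\qquad s_{ji}=\sigma(\infty)\operatorname{sign}z_{ji}.
$$
Put $\lambda_i=(1+\rho)\sum_j|a_j|\sigma'(z_{ji})$ and $I=\{i:\lambda_i\le1\}$. Let $M$ be the matrix with entries $M_{ij}=s_{ji}$ for $i\in I$. Then $\|Ma\|\le C$.

Let $b$ minimize $\|b\|_1$ subject to $Mb=Ma$, with each $b_j$ between $0$ and $a_j$. Consider the closed cone of vectors whose $j$-th entry is zero or has the sign of $b_j$. By minimality, it meets $\ker M$ only at zero. There are finitely many possible matrices and cones, so $\|b\|\le C\|Mb\|\le C$.

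Write $y=\sum_jb_j\sigma(z_j)+e$. For $i\in I$ we have $e_i=\sum_j(a_j-b_j)(\sigma(z_{ji})-s_{ji})$, so $|e_i|\le C\lambda_i$. For $i\notin I$ we have $|e_i|\le C\le C\lambda_i$.

Finally, $\lambda_i|G_i|=(1+\rho)\sum_j|\xi_{ji}|\le C(1+\rho)\|Dy^\top G\|$. Pairing the decomposition of $y$ with $G$ proves the lemma. ∎

Now let $\mu_p>0$, and suppose a solution diverges. By Lemma 13, along a sequence of times a scalar multiple $G$ of $\nabla f(y)$ satisfies $Dy^\top G=\theta+o(R)$. That is,
$$
\langle G,\sigma(z_j)\rangle=a_j+o(R),\qquad\xi_j=Pz_j+o(R).
$$
It follows that $\langle h(z_j),\xi_j\rangle=a_j\langle G,\sigma(z_j)\rangle=O(R^2)$.

If $\|z_j\|_\infty\ge cR$ along a subsequence, Lemma 11 makes this quantity at least $cR\,h(cR)$ along a further subsequence. That is impossible, because $h(R)/R\to\infty$.

Hence $\rho=o(R)$, and $\langle G,y\rangle=\|a\|^2+o(R^2)=(1+o(1))R^2$. Lemma 14 gives $\langle G,y\rangle=o(R^2)$, a contradiction. ∎
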